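\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\diff}{\mathsf{diff}}
\newcommand{\APF}{\mathrm{APF}}
\newcommand{\APFd}{\mathrm{APF}_{\diff}}
\newcommand{\idiv}{\mathbin{\mathsf{div}}}
\newcommand{\lc}{\mathrm{lc}}
\newcommand{\store}[3]{#1\langle #2\lhd #3\rangle}

\title{Deciding Interpolant Existence in the\\ Array Property Fragment over\\ Linear Integer Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Software model checkers that reason about arrays need interpolants that their solver can process again. The array property fragment is a natural language for this purpose. However, Hoenicke and Schindler found a pair of its formulas that has no interpolant in the fragment, even if the $\diff$ function is available.

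We determine all such pairs for the alternation-free fragment over one-dimensional integer arrays and linear arithmetic with division by numerals, without uninterpreted functions. A pair has no interpolant exactly if it has arbitrarily long alternating chains of models of a specific form, and such chains then have a description of polynomial size. It follows that interpolant existence is decidable. It is $\Pi_2^p$-complete, with or without $\diff$, and thus has the same complexity as unsatisfiability.
\end{abstract}

\section{Introduction}

An interpolation-based model checker~\cite{McM06} refutes a spurious error path with an SMT solver and uses Craig interpolants of the refutation as candidate invariants. The candidates go back to the solver, both positively and negated. They should therefore lie in a decidable fragment that is closed under Boolean operations. For programs over arrays, the standard fragment of this kind with quantifiers is the alternation-free array property fragment~\cite{BMS06,BM07}.

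Hoenicke and Schindler~\cite{HS19} proved that this fragment is not closed under interpolation. Their counterexample survives the addition of the $\diff$ function, which repairs the quantifier-free theory~\cite{BGR12}. Later work has found other array languages that do interpolate, such as arrays with maxdiff~\cite{GGK20,GGKN22}, combinatory array logic with iterated diffs, and the simple flat array fragment~\cite{RR26}. These results do not tell a model checker whether a given pair of array property formulas has an interpolant in the fragment. This \emph{interpolant existence problem} has been studied for many logics without interpolation~\cite{KWZ25}. For the guarded and two-variable fragments it is harder than validity, under standard assumptions~\cite{JW21}. For the array property fragment, to our knowledge, it was not known to be decidable.

We strengthen the theorem of~\cite{HS19} from one counterexample to an effective description of all counterexamples. Our setting is one-dimensional integer arrays and linear arithmetic with division by numerals, where all free symbols are constants. We show that a pair of formulas has no interpolant exactly if it has arbitrarily long \emph{ladders}, which are chains of finitely described models that alternate between the two formulas. We then compress these ladders into one certificate of polynomial size. As a result, interpolant existence is $\Pi_2^p$-complete. The same holds if $\diff$ may occur in the input and in the interpolant. Ladders also show that interpolants, where they exist, can require exponential size.

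Alternating chains are the tool of~\cite{HS19}, where the idea is credited to Drews and Albarghouti~\cite{DA16}. Similar chains characterise inseparability by piecewise testable languages~\cite{CMM13}. The closest algorithmic work we know is the elimination of Ramsey quantifiers in linear arithmetic~\cite{BGLZ24}, which detects infinite cliques of a binary relation. Ladders differ from such cliques in that their constraints have unbounded arity and certain intervals must avoid the values of infinitely many shared terms.

\section{Notation and Basic Definitions}

The theory $\T$ has a sort of integers and a sort of arrays. Its models interpret them as $\Z$ and as the functions $\Z\to\Z$. The signature consists of binary numerals, $+$, $-$, multiplication by numerals, floor division $\idiv$ by positive numerals, $\leq$, equality on both sorts, select $a[i]$, and store $\store{a}{i}{v}$. Formulas may also use free constants of both sorts. We include division since otherwise even $y=2x$ and $y=2z+1$ have no quantifier-free interpolant. The proof in~\cite{HS19} tolerates non-linear terms. We exclude them, as they make satisfiability undecidable.

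Optionally, the signature contains a function $\diff$ from pairs of arrays to integers. A model may interpret it in any way that satisfies
\begin{equation}\label{eq:diff}\tag{$*$}
 s\neq t\ \rightarrow\ s[\diff(s,t)]\neq t[\diff(s,t)].
\end{equation}

For a pair $(A,B)$ of formulas, a free constant is \emph{shared} if it occurs in both, and \emph{local} otherwise. A term or formula is shared if all its free constants are. An \emph{interpolant} is a shared formula $I$ such that $A\to I$ and $B\to\neg I$ are valid in $\T$. The \emph{letter} at a position $i$ is the tuple of the values of the shared arrays at $i$.

A \emph{$\Z$-group} is a model $H$ of Presburger arithmetic. This theory is complete and, with $\idiv$, eliminates quantifiers. We regard $\Z$ as a subgroup of $H$ and call the other elements \emph{infinite}. Every element of the ordered vector space $H\otimes\Q$ has a floor in $H$, from which it differs by a rational number. Two non-zero elements have the same \emph{scale} if each is bounded in absolute value by an integer multiple of the other. Scales are linearly ordered, and the least one is the scale $\bot$ of $1$. For ultraproducts, saturation and indiscernibles, see~\cite{Hod93}.

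We use two standard bounds~\cite[Chapters 3, 10, 17]{Sch86}. Consider a system of linear equations and inequalities in $\nu$ unknowns with integer coefficients of at most $\beta$ bits. If it has an integer solution, then it has one of size polynomial in $\nu$ and $\beta$, regardless of the number of rows. If it consists of homogeneous equations, then its solution space has an integer basis of such size.

\section{The Array Property Fragment}

An \emph{array property}~\cite{BMS06} has the form $\forall\bar j.\ \varphi_I(\bar j)\to\varphi_V(\bar j)$. The \emph{index guard} $\varphi_I$ is built with $\land$ and $\lor$ from ground literals and from atoms $x\leq y$ and $x=y$, where each of $x,y$ is a variable from $\bar j$ or a ground integer term. The \emph{value constraint} $\varphi_V$ is quantifier-free. In it, a variable $j$ occurs only in reads $s[j]$ with $s$ ground, and such reads do not occur inside a select, store or $\diff$. We write $\APF$ for the set of Boolean combinations of array properties and ground formulas without $\diff$, and $\APFd$ if $\diff$ is allowed.

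A formula is \emph{normal} if it has the form $\forall j_1\dots j_r.\ \psi$, where the \emph{matrix} $\psi$ is built with $\land$ and $\lor$ from
\begin{itemize}
\item arithmetic literals over integer constants and reads $a[j_i]$ of array constants,
\item literals $\neg(x\leq y)$, where $x$ and $y$ are variables or free integer constants.
\end{itemize}

\begin{lemma}\label{lem:normal}
A pair of $\APF$ formulas can be transformed in polynomial time into a pair of normal formulas with the same interpolants.
\end{lemma}
\begin{proof}
Replace each array equality $s=t$ by $e=0$, for a fresh constant $e$, and add the conjunct $e=0\leftrightarrow\forall j.\ s[j]=t[j]$. Push negations inwards and Skolemise the negated array properties. Name the ground reads, the stores and their arguments by fresh constants. A definition $v=a[k]$ is written as $\forall j.\ j=k\to a[j]=v$. A definition $c=\store{a}{k}{v}$ is written as $v=c[k]$ together with $\forall j.\ (j\leq k-1\lor k+1\leq j)\to c[j]=a[j]$. Finally, name the ground terms that are compared with variables, and move the quantifiers to the front. Each new formula implies the old one, every model of the old one expands to a model of the new one, and all fresh constants are local.
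\qed
\end{proof}

The next lemma is the projection argument of Bradley, Manna and Sipma~\cite{BMS06}.

\begin{lemma}\label{lem:project}
Let $\forall j_1\dots j_r.\ \psi$ be normal and let $P$ be a finite subset of a $\Z$-group $H$. Interpret the free integer constants in $P$ and the arrays as functions $P\to H$ such that $\psi$ holds on $P^r$. If $\rho\colon H\to P$ is monotone and fixes $P$ pointwise, then the arrays $a\circ\rho$ satisfy $\psi$ on $H^r$.
\end{lemma}
\begin{proof}
Literals of the first kind have the same value at $\bar\jmath$ as at $\rho(\bar\jmath)$. A literal $\neg(x\leq y)$ that holds at $\rho(\bar\jmath)$ also holds at $\bar\jmath$.
\qed
\end{proof}

A \emph{step structure} over $H$ interprets the integers as $H$ and the arrays as the functions $H\to H$ that are constant on each part of a finite partition into intervals with endpoints in $H\cup\{\pm\infty\}$. If $\diff$ is present, it must satisfy~\eqref{eq:diff}.

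\begin{lemma}\label{lem:transfer}
Every $\APFd$ formula that is valid in $\T$ holds in every step structure.
\end{lemma}
\begin{proof}
Replace the $\diff$ terms by fresh constants. Add as hypotheses their instances of~\eqref{eq:diff} and the statements that equal arguments give equal results. The new formula is still valid, since a partial function satisfying~\eqref{eq:diff} extends to a total one. So we may assume that $\diff$ does not occur. For a fixed number of steps, truth of the formula for all choices of constants, endpoints and step values is a Presburger sentence. It holds in $\Z$ and hence in $H$.
\qed
\end{proof}

\section{Interpolants and Ladders}\label{sec:ladders}

We begin with the known counterexample, in a form that suggests the general definition.

\begin{example}\label{ex}
The pair of~\cite{HS19} is equivalent to
\[
 A_0:\ \forall i,j.\ j=k\to a[i]<b[j],\qquad
 B_0:\ \forall i,j.\ i=l\to b[j]\leq a[i].
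\]
These formulas are normal once the implications are unfolded, and their conjunction is unsatisfiable. Let $\omega$ be a positive infinite element of a $\Z$-group. Start with the letter $(a,b)=(0,1)$ at position $0$. At stage $m=1,2,\dots$ add the position $\omega+m$, with letter $(m,m+1)$ for odd $m$ and $(m,m)$ for even $m$. Put $k=l=\omega+m$. On the positions present, $A_0$ holds at the odd stages and $B_0$ at the even stages. Each stage contains the previous one, and the new positions are out of reach of the shared terms.
\end{example}

In general, the changes can take place in several regions, which lie between values of shared terms. Old positions may also have to move, and the local arrays may change from stage to stage. Fix normal formulas $A$ and $B$, both with $r$ variables.

\begin{definition}
A \emph{frame} over a $\Z$-group $H$ consists of the following.
\begin{itemize}
\item \emph{Markers} $c_1<\dots<c_s$ in $H$, where $s\geq1$, each with a letter over $H$. Every shared integer constant is assigned a marker as its value.
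\item At most one \emph{window} in each of the $s+1$ gaps left by the markers. A window is an interval $[p,q]$ with $p<q$ in an inner gap, $(-\infty,q]$ in the first gap, and $[p,\infty)$ in the last gap.
\end{itemize}
Let $U\subseteq H\otimes\Q$ be the rational span of $1$, the markers and the entries of their letters, and let $G=U\cap H$. We require that no window meets $G$.
\end{definition}

By taking floors, the last requirement is equivalent to the same requirement for $U$, with the windows read as intervals of $H\otimes\Q$.

Let $J$ be a linear order, whose elements we call \emph{rungs}. The \emph{stages} are the pairs in $J\times\{A,B\}$, ordered lexicographically with $A$ before $B$. We write $C_n$ for the formula of stage $n$.

\begin{definition}
A \emph{ladder} over $J$ of \emph{width} $d$ consists of a frame and, for all stages $m\leq n$ and $1\leq\kappa\leq d$, a \emph{point} $y^\kappa_{mn}\in H$, a letter $x^\kappa_m$, and a tuple $z^\kappa_{mn}$ of values for the local arrays of $C_n$. They must satisfy the following.
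\begin{description}
\item[(L1)] For fixed $m$ and $\kappa$, either all $y^\kappa_{mn}$ lie in one window, or they all equal one marker, whose letter is $x^\kappa_m$. For each $m$, the points $y^1_{mm},\dots,y^d_{mm}$ include every marker and meet every window.
\item[(L2)] Let $m,m'\leq n\leq n'$. If $y^\kappa_{mn}\leq y^{\kappa'}_{m'n}$, then $y^\kappa_{mn'}\leq y^{\kappa'}_{m'n'}$. If $y^\kappa_{mn}=y^{\kappa'}_{m'n}$, then $(x^\kappa_m,z^\kappa_{mn})=(x^{\kappa'}_{m'},z^{\kappa'}_{m'n})$.
\item[(L3)] Let $P_n=\{y^\kappa_{mn}\mid m\leq n,\ \kappa\leq d\}$. Interpret the local integer constants of $C_n$ as $y^1_{nn},y^2_{nn},\dots$, and give the arrays the values $(x^\kappa_m,z^\kappa_{mn})$ at $y^\kappa_{mn}$. Then the matrix of $C_n$ holds on $P_n^r$.
\end{description}
\end{definition}

Thus $y^\kappa_{mn}$ is the position at stage $n$ of the $\kappa$-th point introduced at stage $m$. Example~\ref{ex} describes ladders of width $2$ with marker $0$ and window $[\omega,\infty)$. We can now state the results.

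\begin{theorem}\label{thm:char}
Two normal formulas have no interpolant in $\APF$ if and only if they have a ladder with $N$ rungs for every $N\geq1$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $\mathcal F$ be $\APF$ or $\APFd$. Deciding whether two formulas $A,B\in\mathcal F$ have an interpolant in $\mathcal F$ is $\Pi_2^p$-complete. Hardness holds even if $A\land B$ is promised to be unsatisfiable.
\end{theorem}

The two lemmas of this section prove Theorem~\ref{thm:char}. We prove Theorem~\ref{thm:main} for $\APF$ in Section~\ref{sec:cert} and for $\APFd$ in Section~\ref{sec:diff}.

\begin{lemma}\label{lem:lower}
Suppose that $(A,B)$ has a ladder with $N$ rungs. If an interpolant in $\APF$ contains $e$ array equalities and $f$ array properties, then $(e+1)(f+1)\geq2N$.
\end{lemma}
\begin{proof}
Number the stages $1,\dots,2N$. For $i$ outside the windows, let $\rho(i)$ be the greatest marker $\leq i$, unless there is none or a window lies between it and $i$. In these cases let $\rho(i)$ be the least marker $\geq i$. Since $P_n$ meets every window, $\rho$ extends to a monotone step function $\rho_n\colon H\to P_n$ that fixes $P_n$ and maps each window into itself. Compose the arrays of stage $n$ with $\rho_n$. By Lemma~\ref{lem:project}, this gives a step structure $\M_n\models C_n$. By Lemma~\ref{lem:transfer}, the interpolant is true in $\M_n$ for odd $n$ and false for even $n$.

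Outside the windows, the shared arrays are the same in all $\M_n$ and have values in $G$. The set $G$ avoids the windows and is closed under the arithmetic operations. Induction on terms therefore shows:
\begin{itemize}
\item[$(\dagger)$] A shared ground integer term has the same value in all $\M_n$, and this value is in $G$. A shared ground array term denotes in all $\M_n$ the result of the same stores, with positions and values in $G$, on the same shared array constant.
\end{itemize}

For $n<2N$ define $h\colon H\to H$ as follows. Outside the windows, $h$ is the identity. If $i$ lies in a window and $\rho_n(i)=y^\kappa_{mn}$, then $h(i)=y^\kappa_{m,n+1}$. By (L1) and (L2), $h$ is well defined and monotone, and it maps each window into itself. In particular, it preserves all comparisons with elements of $G$. By $(\dagger)$, for every shared ground array term $s$, the value of $s[i]$ in $\M_n$ equals the value of $s[h(i)]$ in $\M_{n+1}$.

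Hence a shared array equality that is false in $\M_n$ is false in $\M_{n+1}$. So the stages split into at most $e+1$ runs in which no array equality of the interpolant changes its value. Within a run, all its ground atoms are constant, and $h$ maps a counterexample to one of its array properties to another counterexample. So each array property changes at most once in a run. As the interpolant changes at every step, a run has at most $f+1$ stages.
\qed
\end{proof}

\begin{corollary}
There are pairs of $\APF$ formulas of size $O(n)$ that have an interpolant in $\APF$, but none of size less than $2^n-1$.
\end{corollary}
\begin{proof}
Add $\forall i.\ 0\leq a[i]\leq4^n$ to $A_0$. The disjunction of the formulas $(\forall i.\ a[i]\leq c)\land\neg(\forall j.\ b[j]\leq c)$ for $0\leq c\leq4^n$ is an interpolant. The first $4^n$ stages of Example~\ref{ex} still form a ladder, so every interpolant has $(e+1)(f+1)\geq4^n$.
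\qed
\end{proof}

\begin{lemma}\label{lem:upper}
Suppose that $(A,B)$ has no interpolant in $\APF$ and contains $d_0$ free integer constants. Then for every $N$ it has a ladder with $N$ rungs and width at most $2d_0+1$.
\end{lemma}
\begin{proof}
For every finite set of shared $\APF$ formulas, some model of $A$ agrees on this set with some model of $B$. Otherwise the disjunction of the truth assignments realised in models of $A$ would be an interpolant. Exhaust the shared formulas by an increasing sequence of finite sets, and take ultraproducts along one non-principal ultrafilter on $\N$. We obtain $\aleph_1$-saturated structures $\M_A\models A$ and $\M_B\models B$ over the same $\Z$-group $H$ that agree on all shared $\APF$ formulas.

In this proof, \emph{term} means shared ground integer term. The \emph{place} of a position $i$ in one of the two structures is the family of the signs of $i-t$ for all terms $t$. A position is \emph{named} if it is the value of a term.

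\smallskip\emph{Copies.}
Every finite tuple $(i_\kappa)$ of positions in one structure has a \emph{copy} $(i'_\kappa)$ in the other, in the following sense:
\begin{enumerate}
\item[(a)] $i_\kappa\leq i_{\kappa'}$ implies $i'_\kappa\leq i'_{\kappa'}$;
\item[(b)] $i_\kappa$ and $i'_\kappa$ have the same place;
\item[(c)] sending the letter at each $i_\kappa$ to the letter at $i'_\kappa$, and the value of each term to its value in the other structure, is a partial elementary map of $H$.
\end{enumerate}
Indeed, finitely many of these requirements say that some tuple satisfies an index guard and a Presburger formula about its letters and some terms. Strict comparisons with $t$ are written with $t\pm1$. By quantifier elimination, this statement is a negated shared array property. It holds in the first structure and hence in the second. Saturation gives all requirements at once.

\smallskip\emph{Markers.}
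For $C\in\{A,B\}$ let $K_C$ list the values in $\M_C$ of the local integer constants of $C$. Let $\Pi$ be the set of places of the unnamed entries of $K_A$ and $K_B$. These places cut the terms into at most $|\Pi|+1$ non-empty classes. Choose one term from each class, one term for each named entry, and all shared integer constants. Their values are the markers, and they carry the letters found there. Extend $K_A$ by a copy of $K_B$ and by the markers. Extend $K_B$ by a copy of the original $K_A$ and by the markers. Both tuples now have the same length $d\leq2d_0+1$. Each entry is a marker or has its place in $\Pi$, and all markers and all places in $\Pi$ occur in both tuples.

\smallskip\emph{Stages.}
We construct the data by induction on $n=1,\dots,2N$. After step $n$, conditions (L2) and (L3) hold for the stages up to $n$, and in $\M_{C_n}$ the following is true. The markers and their letters are given by the chosen terms. The letter at $y^\kappa_{mn}$ is $x^\kappa_m$. Every point $y^\kappa_{mn'}$ with $n'\leq n$ has the place of the $\kappa$-th entry of $K_{C_m}$.

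For $n=1$, take $K_A$ with the array values from $\M_A$. To pass from $n$ to $n+1$, let $(y^\kappa_{m,n+1})_{m\leq n,\kappa}$ be a copy of $(y^\kappa_{mn})_{m\leq n,\kappa}$. The map in (c) has a countable domain. By saturation it extends elementarily to the finitely many data of the stages up to $n$. Replace these data by their images. This preserves (L2) and (L3), and the points now have their places with respect to $\M_{C_{n+1}}$. Finally, let $(y^\kappa_{n+1,n+1})_\kappa=K_{C_{n+1}}$, and read off the letters $x^\kappa_{n+1}$ and all values $z^\kappa_{m,n+1}$ from $\M_{C_{n+1}}$. The new instances of (L2) and (L3) follow from (a) and from $\M_{C_{n+1}}\models C_{n+1}$.

\smallskip\emph{Windows.}
After the last step, take for each place in $\Pi$ the least interval that contains all points with this place, and enlarge it by $1$ at both ends. Extend it to infinity on a side on which there is no term. All elements of this window have the same place, so none is named. All elements of $G$ are named, because terms are closed under select, linear combinations and $\idiv$. By the choice of the markers, distinct windows lie in distinct gaps, and exactly the unbounded windows lie in outer gaps. So we have a frame, and (L1) holds.
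\qed
\end{proof}

\section{Small Certificates}\label{sec:cert}

The \emph{shape} of a ladder consists of its width, the number of markers, the assignment of markers to shared constants, and the set of gaps that contain windows. Fix a shape. Each entry of a ladder depends on at most two rungs. We therefore view a ladder over $J$ as an assignment to variables $\xi_S$. Here $\xi$ is one of polynomially many \emph{names}, each with an arity in $\{0,1,2\}$, and $S\subseteq J$ has as many elements as the arity of $\xi$. The entries of the frame have arity $0$.

Being a ladder is then a set of Presburger conditions. Infinitely many of them say that the windows avoid $G$. Each of the others is quantifier-free, has polynomial size, and mentions at most $r+4$ rungs. We call these the \emph{local conditions}. Let $\Gamma$ be the group of order automorphisms of $\Q$.

\begin{definition}
A \emph{certificate} consists of a shape and the following.
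\begin{itemize}
\item Finitely many \emph{scale names} $\alpha$ of arity at most $2$, including $\bot$ of arity $0$.
\item A $\Gamma$-invariant linear order on the pairs $(\alpha,T)$, where $T\subseteq\Q$ has as many elements as the arity of $\alpha$. Its least element is $(\bot,\emptyset)$. It is given by a table over pairs of scale names and order types.
\item An integer $w_\alpha(\xi,\pi)$ for each $\alpha$, each name $\xi$, and each position $\pi=\pi(T,S)$ that an index set $T$ of $\alpha$ can have within an index set $S$ of $\xi$.
\end{itemize}
Let $H^*$ be the group of finite rational combinations of symbols $\mathbf e_{\alpha,T}$ in which $\mathbf e_{\bot,\emptyset}$ has an integer coefficient. Order it by the sign of the coefficient of the greatest pair that occurs. This is a $\Z$-group with $1=\mathbf e_{\bot,\emptyset}$. The certificate is \emph{valid} if
\[
 \xi_S=\sum_{(\alpha,T)\,:\,T\subseteq S}w_\alpha(\xi,\pi(T,S))\,\mathbf e_{\alpha,T}
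\]
defines a ladder over $\Q$ in $H^*$.
\end{definition}

The restriction of a ladder to a subset of its rungs is a ladder. So a valid certificate yields ladders with any number of rungs. The main work is the converse.

\begin{proposition}\label{prop:cert}
If $(A,B)$ has ladders of width at most $d$ with arbitrarily many rungs, then it has a valid certificate of size polynomial in $d$ and the size of $(A,B)$.
\end{proposition}

An assignment over $\Q$ is \emph{indiscernible} if the truth of Presburger formulas in its variables is invariant under $\Gamma$. Take such an assignment with $\nu$ names, one of which denotes $1$. Let $V\subseteq H$ be the group generated by its values. Then $\Gamma$ acts on $V$ by order automorphisms, through $\gamma\xi_S=\xi_{\gamma S}$, and hence on the scales of $V$. We write $V_{\leq\sigma}$ and $V_{<\sigma}$ for the subgroups of elements of scale at most $\sigma$ and less than $\sigma$, including $0$.

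For finite $T\subseteq\Q$, let $\Gamma_T$ be the pointwise stabiliser of $T$. We say that $T$ \emph{supports} an object if $\Gamma_T$ fixes it. The intersection of two supports is a support~\cite{BKL14}. So every scale $\sigma$ of $V$ has a least support $T$, and the stabiliser of $\sigma$ is $\Gamma_T$.

The next lemma is a version of Hahn's embedding theorem that respects $\Gamma$. Its proof uses a signed average, in the spirit of the measures of Harman and Snowden~\cite{HS22}, and the ``cog'' construction of Boja\'nczyk, Klin and Moerman~\cite{BKM21}.

\begin{lemma}\label{lem:hahn}
There are homomorphisms $\lambda_\sigma\colon V\to\R$, one for each scale $\sigma$ of $V$, with the following properties, where $T$ is the least support of $\sigma$.
\begin{enumerate}
\item[(i)] $\lambda_\sigma$ vanishes on $V_{<\sigma}$ and preserves the sign of elements of scale $\sigma$.
\item[(ii)] $\lambda_\sigma(\xi_S)=0$ unless $T\subseteq S$. If $T\subseteq S$, this value depends only on $\xi$, on $\pi(T,S)$, and on the orbit of $\sigma$.
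\item[(iii)] $\lambda_\bot$ has integer values, and $\lambda_\bot(1)=1$.
\end{enumerate}
Moreover, $|T|\leq2$, and there are at most $4\nu$ orbits of scales.
\end{lemma}
\begin{proof}
Fix $\sigma$. The group $V_{\leq\sigma}/V_{<\sigma}$ is archimedean. So there is a homomorphism $\lc\colon V_{\leq\sigma}\to\R$ with kernel $V_{<\sigma}$ that preserves the sign of elements of scale $\sigma$. For $\sigma=\bot$ we take the identity on $\Z$. Our task is to extend $\lc$ to $V$.

\smallskip\emph{Invariance.}
An element of $\Gamma_T$ induces an order automorphism of a subgroup of $\R$, so it multiplies $\lc$ by a positive factor. Take $v$ of scale $\sigma$ with a support $S\supseteq T$, and $\gamma\in\Gamma_T$ with $\gamma S\cap S=T$. The elements of $\Gamma_{\gamma S}$ fix $\gamma v$, so their factor is $1$. Hence the coset $v+V_{<\sigma}$ is supported by $\gamma S$ as well as by $S$, and therefore by $T$. So all factors are $1$.

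Order embeddings $\Q\to\Q$ also act on $V$, since they agree with automorphisms on finite sets. Those that fix $T$ pointwise map $V_{\leq\sigma}$ into itself and preserve $\lc$.

\smallskip\emph{Averaging.}
Let $Y$ be an open interval of $\Q$ disjoint from $T$, and let $o\in Y$. Choose order embeddings $s\mapsto s^-$ and $s\mapsto s^+$ of $Y$ into the parts $Y^-$ and $Y^+$ of $Y$ below and above $o$. We define embeddings $f$, $f_s$ and $g_s$ for $s\in Y$, all equal to the identity outside $Y$. For $t\in Y$, let $f(t)=t^-$. Let $f_s(t)=g_s(t)$ be $t^-$ for $t<s$ and $t^+$ for $t>s$, and let $f_s(s)=o$ and $g_s(s)=s^-$. Put
\[
 \Phi_Y=f+\sum_{s\in Y}(f_s-g_s).
\]
On each element of $V$, only finitely many of the differences are non-zero. So $\Phi_Y$ is an endomorphism of $V$. As its coefficients sum to $1$, it maps $V_{\leq\sigma}$ into itself and preserves $\lc$.

The map $\Phi_Y$ fixes a variable with no index in $Y$. If exactly one index lies in $Y$, it replaces this index by $o$. For $s<t$ in $Y$ it gives
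\[
 \Phi_Y\,\xi_{\{s,t\}}=\xi_{\{s^-,o\}}+\xi_{\{o,t^+\}}-\xi_{\{s^-,t^+\}}.
\]
Now apply $\Phi_{Y^-}$ and $\Phi_{Y^+}$, with chosen points $o_1\in Y^-$ and $o_2\in Y^+$. This replaces $s^-$ by $o_1$ and $t^+$ by $o_2$, so the result no longer depends on $s$ and $t$.

Let $\Phi$ be the composition of these three maps over all components $Y$ of $\Q\setminus T$. Then $\Phi\xi_S$ depends only on $\xi$, on $S\cap T$, and on the numbers $|S\cap Y|$. It is a combination of variables $\xi_{S'}$ with $S'\cap T=S\cap T$ and $S'\subseteq F$, for a fixed finite set $F\supseteq T$.

\smallskip\emph{Cogs.}
Choose pairwise disjoint neighbourhoods of the elements $t\in T$ that contain no other element of $F$. Let $\tau_t\in\Gamma$ move $t$ and be the identity outside the neighbourhood of $t$. These automorphisms commute, and $\tau_t\sigma\neq\sigma$. By passing to inverses we may assume $\tau_t\sigma<\sigma$. Then every non-empty product of them lowers $\sigma$. Hence
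\[
 E=\prod_{t\in T}(1-\tau_t)\circ\Phi
\]
maps $V_{\leq\sigma}$ into itself and preserves $\lc$. If $t\in T\setminus S$, then $\tau_t$ fixes $\Phi\xi_S$, so $E\xi_S=0$. If $T\subseteq S$, then $E\xi_S$ depends only on $\xi$ and $\pi(T,S)$. Since $E\neq0$, we have $|T|\leq2$.

\smallskip\emph{Extension.}
The group $V'=\Z+E(V)$ is finitely generated. Extend $\lc$ from $V'\cap V_{\leq\sigma}$ to a homomorphism $\theta\colon V'\to\R$. For $\sigma=\bot$ we can choose $\theta$ with integer values, because $V'/\Z$ is torsion-free and hence free. Put $\lambda_\sigma=\theta\circ E$. This map extends $\lc$ and is $\Gamma_T$-invariant. Do this for one $\sigma$ in each orbit, and set $\lambda_{\gamma\sigma}=\lambda_\sigma\circ\gamma^{-1}$. Then (i)--(iii) hold.

By (i), the maps $\lambda_\sigma$ are linearly independent. By (ii), those with a given least support $T$ lie in a space of dimension at most $\nu$, $2\nu$ or $\nu$, for $|T|=0$, $1$ or $2$. Every orbit with supports of size $|T|$ has a member with least support $T$. This gives the bound $4\nu$.
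\qed
\end{proof}

Lemma~\ref{lem:hahn} already gives something like a certificate, but with real coefficients. Replacing them by nearby rationals is not enough: new rational dependencies could put an element of $G$ into a window. We avoid this by splitting certain scales into blocks of scales.

\begin{proof}[of Proposition~\ref{prop:cert}]
Some shape occurs with arbitrarily many rungs. Ladders can be restricted to subsets of rungs, so Ramsey's theorem and compactness give an indiscernible ladder over $\Q$ of this shape. We call its values \emph{old}, and those of the certificate to be built \emph{new}.

\smallskip\emph{Auxiliary names.}
Let $\mu$ be the product of all divisors occurring in $A$ and $B$. Add a name for $1$ and a name for $\xi\idiv\mu$ for every name $\xi$ of the ladder. Consider a bounded window $[p,q]$. If some $g\in G$ satisfies $|p-g|\leq c\,(q-p)$ for a positive integer $c$, add a name of arity $0$ for one such $g$, the \emph{anchor} of the window. The assignment stays indiscernible. Let $\nu$ be the number of names. A \emph{$U$-form} is a rational linear form in the names for $1$, the markers, their letters and the anchors. The old values of the $U$-forms make up $U$.

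An integer vector or linear form is \emph{small} if the absolute values of its coefficients sum to at most $K$. Once the residues modulo $\mu$ are fixed, each term in a local condition is an affine function of the quotients $\xi_S\idiv\mu$, with integer coefficients of polynomial bit size. We can therefore choose $K\geq2\mu+2$ of polynomial bit size such that every assignment with the same value of $1$ and the same signs of all small forms as the old one satisfies the local conditions. The residues are preserved because the forms $\xi_S-\mu(\xi_S\idiv\mu)-c$ with $0\leq c<\mu$ are small.

\smallskip\emph{Choice of the coefficients.}
For each orbit $\alpha$ of scales, Lemma~\ref{lem:hahn}(ii) gives a real vector $w_\alpha$ with entries $w_\alpha(\xi,\pi)$. For a small form $\ell$ and $\sigma\in\alpha$, the number $\lambda_\sigma(\ell)$ is the scalar product of $w_\alpha$ with a small vector. Call a vector \emph{similar} to $w_\alpha$ if its scalar products with all small vectors have the same signs as those of $w_\alpha$.

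Similarity is a homogeneous rational system, so a real solution yields an integer one. If $\alpha$ has non-empty supports, we replace $w_\alpha$ by a similar integer vector of polynomial size. By Lemma~\ref{lem:hahn}(iii), we can do the same for $\bot$ while keeping the entry $1$ at the name for $1$.

Let $\sigma_1>\dots>\sigma_k=\bot$ be the scales with empty support, and let $w_1,\dots,w_k\in\R^\nu$ be their old vectors. If $\ell$ is a rational form in names of arity $0$, then the scale of its old value is the first $\sigma_i$ with $\ell(w_i)\neq0$. Call $i$ \emph{idle} if no element of $U$ has scale $\sigma_i$. The index $k$ is not idle. For $i<k$, let $L_i\subseteq\R^\nu$ be the subspace defined by the following rational equations:
\begin{itemize}
\item all small vectors that are orthogonal to $w_i$;
\item if $i$ is idle, also all $U$-forms that vanish on $L_h$ for every non-idle $h<i$.
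\end{itemize}

We show $w_i\in L_i$ by induction. Only idle $i$ need an argument. A $U$-form as in the second item also vanishes on $L_h$ for every idle $h<i$, by the definition of $L_h$. So it vanishes on $w_1,\dots,w_{i-1}$. As $i$ is idle, it vanishes on $w_i$.

For non-idle $i$, the space $L_i$ has small equations and thus a basis of polynomial size. The additional equations for idle $i$ are determined by these bases alone, so they too have a basis of polynomial size. Hence every $L_i$ has equations and a basis of polynomial size. Since $w_i\in L_i$, it also contains an integer vector of polynomial size that is similar to $w_i$.

Replace $\sigma_i$, for $i<k$, by a \emph{block} of consecutive scale names of arity $0$. The greatest of them, the \emph{head}, receives this similar vector. The others receive an integer basis of $L_i$. Regard $\bot$ as block $k$. The remaining scale names are the other orbits, and the order is inherited from the old scales. This defines a certificate of polynomial size, in which the name for $1$ has the value $1$.

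A small vector orthogonal to $w_i$ is orthogonal to the whole block $i$. Together with Lemma~\ref{lem:hahn}(i), this shows that every small form keeps its sign and its scale, where $\sigma_i$ is identified with the head of its block. So the local conditions hold. The construction also gives two further properties.
\begin{enumerate}
\item[(P1)] For $i<k$, a form that vanishes on block $i$ vanishes on $w_i$.
\item[(P2)] No $U$-form has its new scale in an idle block.
\end{enumerate}
For (P2), note that a $U$-form that vanishes on all earlier blocks vanishes on $L_i$.

\smallskip\emph{The windows.}
Suppose that the new value of a $U$-form $\ell$ lies in a window. There are three cases.

First, let the window be $[p,q]$ without an anchor, and let $\sigma_i$ be the old scale of $q-p$. For the new values, $0\leq\ell-p\leq q-p$. So $\ell-p$ vanishes on all blocks before $i$, and by (P1) on $w_1,\dots,w_{i-1}$. Its old value is therefore bounded in absolute value by a multiple of $q-p$. Then the floor of the old value of $\ell$ qualifies as an anchor, a contradiction.

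Second, let the window be $[p,q]$ with anchor $g$. Assume $g<p$; the case $g>q$ is symmetric. The old values satisfy $q-g\geq(1+1/c)(p-g)>0$. Suppose an element of $U$ had a scale between those of $p-g$ and $q-g$, inclusive. Then a rational multiple of it would lie in $[p-g,q-g]$, and $U$ would meet the window. So all $\sigma_i$ in this range are idle. The new value of $\ell-g$ lies between those of $p-g$ and $q-g$. Hence its scale is in an idle block, contrary to (P2).

Third, let the window be $[p,\infty)$; the case $(-\infty,q]$ is symmetric. The old value of $p$ exceeds all of $U$. So its scale and all greater $\sigma_i$ are idle. For the new values we have $\ell\geq p>0$, which again contradicts (P2).
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main} for $\APF$]
Make $A$ and $B$ normal. By Lemmas~\ref{lem:lower} and~\ref{lem:upper} and Proposition~\ref{prop:cert}, there is no interpolant if and only if there is a valid certificate of polynomial size. We guess a certificate and check it with an NP oracle.

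That the table defines a linear order can be checked on six rungs. The assignment is $\Gamma$-equivariant, so it suffices to check the local conditions on the rungs $1,\dots,r+4$. A violated condition can be guessed and evaluated in $H^*$ in polynomial time; division acts coefficientwise, with rounding at $\bot$. To test whether $U$ meets a window, we ask for a rational combination of finitely many given vectors that lies lexicographically between the endpoints. For each choice of the first coordinates, if any, at which it differs from the endpoints, this is a linear program. Hence non-existence of an interpolant is in $\Sigma_2^p$.

For hardness, take a quantified Boolean formula $\exists X_1\dots X_m\,\forall Y_1\dots Y_n.\ \varphi$. With fresh constants $c,v_1,\dots,v_m$, let $C$ be
\[
 c[0]=0\land c[1]=1\land\forall\bar j.\ \varphi(v_1>0,\dots,v_m>0,c[j_1]>0,\dots,c[j_n]>0).
\]
Then $C$ is satisfiable exactly if the Boolean formula is true. Consider the pair $(A_0\land C,B_0)$, whose conjunction is unsatisfiable. If $C$ is unsatisfiable, $0=1$ is an interpolant. Otherwise every model of $A_0$ expands to a model of $C$. So an interpolant would also be one for $(A_0,B_0)$, which Example~\ref{ex} and Lemma~\ref{lem:lower} rule out.
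\qed
\end{proof}

The formulas $C$ also show that unsatisfiability is $\Pi_2^p$-hard. It is in $\Pi_2^p$, being the case $B=\mathit{true}$ of interpolant existence.

\section{The diff Function}\label{sec:diff}

Let $A,B\in\APFd$. By naming the $\diff$ terms, we can write each $C\in\{A,B\}$ as the conjunction of a normal formula $C^\circ$ and of \emph{equations} $k=\diff(s,t)$ between constants. We arrange that $C^\circ$ implies the instances of~\eqref{eq:diff} for its equations, and that equations with equal arguments have equal left sides. As in Lemma~\ref{lem:normal}, this takes polynomial time and preserves the interpolants.

\begin{definition}
A \emph{$\diff$-ladder} consists of a set of local constants that are declared shared, and a ladder for $(A^\circ,B^\circ)$ with respect to the enlarged set of shared constants, such that the following holds.
\begin{description}
\item[(D1)] Any two shared arrays either agree in the letters of all points in windows, or differ at a marker $c$ such that none of $c+1,c+2,\dots$ is a marker.
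\item[(D2)] If the left sides of two shared equations have different values, then their argument pairs differ at some marker.
\item[(D3)] For every stage $n$, each equation of $C_n$ that is not shared has a local argument $s$ with the following property at stage $n$. Either the value of $s$ at some marker lies in a window, or $s$ differs from each shared array at some point $y^\kappa_{nn}$ in a window.
\end{description}
\end{definition}

\begin{theorem}\label{thm:diff}
For $A,B\in\APFd$ in the above form, the following are equivalent.
\begin{enumerate}
\item[(a)] There is no interpolant in $\APFd$.
\item[(b)] A certificate of polynomial size describes a $\diff$-ladder over $\Q$.
\item[(c)] There is a $\diff$-ladder with $N$ rungs for every $N\geq1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Restriction to $N$ rungs shows that (b) implies (c).

\smallskip\emph{(c) implies (a).}
Build $\M_n\models C_n^\circ$ as in Lemma~\ref{lem:lower}. It suffices to interpret $\diff$ so that \eqref{eq:diff}, the equations of $C_n$ and $(\dagger)$ hold. The rest of that proof then applies unchanged.

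Call an array \emph{plain} if it arises from a shared array by finitely many stores with positions and values in $G$. The restriction to $G$ of the array so described does not depend on $n$.

We claim that two plain arrays that agree on $G$ are equal in every $\M_n$. Their underlying shared arrays $a$ and $b$ agree on all but finitely many elements of $G$. The second alternative of (D1) would make them differ at $c,c+1,c+2,\dots$, so they agree on the windows. A position $i\notin G$ outside the windows is at infinite distance from $\rho(i)$. Infinitely many elements of $G$ lie between the two and carry the same letter as $i$. So $a[i]=b[i]$, which proves the claim.

We can therefore define $\diff$ on pairs of plain arrays independently of $n$, with values in $G$. On the arguments of a shared equation, take its left side. This is consistent by (D2). It satisfies~\eqref{eq:diff} at the stages of the formula containing the equation, and hence at all stages. On any other plain pair, take an element of $G$ at which the arrays differ, or $0$ if they are equal.

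By (D3), the argument pairs of the remaining equations of $C_n$ are not plain in $\M_n$. On them we define $\diff$ as the equations demand, which is possible since $\M_n\models C_n^\circ$. Elsewhere we choose any value allowed by~\eqref{eq:diff}. Now $(\dagger)$ follows by induction on terms.

\smallskip\emph{(a) implies (b).}
Take $\M_A$ and $\M_B$ as in Lemma~\ref{lem:upper}, now agreeing on all shared $\APFd$ formulas, and allow $\diff$ in terms. If a local constant of $C$, of either sort, equals a shared ground term in $\M_C$, declare it shared and interpret it by that term in the other structure. The structures still agree on all shared formulas. For a given $N$, we repeat the construction of Lemma~\ref{lem:upper} with polynomially many additional markers and initial entries of $K_A$ and $K_B$.

For (D3), consider an equation of $C$ that is not shared. If both arguments were shared, its left side would have been declared shared as well. So it has a local argument $s$, which equals no shared ground term in $\M_C$. If $s$ has an unnamed value at a named position, make this position a marker and append the value to $K_C$. Otherwise $s$ differs from each shared array $a$ at an unnamed position, which we append to $K_C$. Indeed, if it did not, the definable set $\{i\mid s[i]\neq a[i]\}$ would be countable, and thus finite by saturation. Then $s$ would equal a shared ground term.

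For (D2), note that the shared equations hold in both structures. If two left sides differ, then so do the argument pairs. By~\eqref{eq:diff} they differ at a named position, which we make a marker.

For (D1), suppose that shared arrays $a$ and $b$ differ at an unnamed position in one of the structures. Then they differ at infinitely many named positions. Otherwise finitely many stores would give a shared term $a'$ that agrees with $b$ at all named positions but is not equal to $b$. This is impossible, as $\diff(a',b)$ is named. After all other markers have been chosen, we pick for each such pair in turn a marker at which the two arrays differ and which has distance greater than $N$ from all previous markers.

We obtain ladders of polynomial width with $N$ rungs that satisfy (D2), (D3), and (D1) for $c+1,\dots,c+N$. Let the shape also record the constants declared shared and the choices in (D1). The compactness step in the proof of Proposition~\ref{prop:cert} then gives an indiscernible ladder that satisfies (D1) in full. The rest of that proof preserves the signs of small forms and whether their values are infinite. Hence it preserves (D1)--(D3).
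\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main} for $\APFd$]
Conditions (D1)--(D3) concern only the frame and single stages. They can be checked on a certificate in polynomial time, so the upper bound follows as before. The ladders of Example~\ref{ex} are $\diff$-ladders, because there are no equations and $a$ and $b$ differ at the only marker. So the hardness proof applies as well.
\qed
\end{proof}

\section{Conclusion}

For the alternation-free array property fragment over one-dimensional integer arrays and linear arithmetic with division by numerals, every failure of interpolation is witnessed by alternating chains of models, like the one found by Hoenicke and Schindler. Whether such chains exist can be decided at the complexity of a satisfiability query, with or without $\diff$. A model checker can thus tell whether a query has an interpolant in the fragment. If it has, one can be found by enumerating and testing shared formulas.

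Enumeration is not a practical method, and our proof gives no explicit upper bound on the size of interpolants. We do not know whether the exponential lower bound is tight. We also leave open interpolant existence in the presence of nested arrays or uninterpreted functions.

\end{document}
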